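# Affine Scaling with Optimal Step-Sizes Is a Block-Pivot Simplex Method on Nondegenerate Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast step-size selection alone can make the primal affine scaling algorithm on a nondegenerate linear program with a bounded feasible region of dimension $p$. Let $\Delta$ be the least number of block pivots leading from the worst vertex to the optimum, where every entering variable must have negative reduced cost. From almost every interior point, $\Delta+p$ iterations suffice for any accuracy. From some interior points of polynomial encoding length, no step-sizes achieve high accuracy in fewer than $\Delta$ iterations. Thus, apart from a null set of starting points, polynomially short runs always exist on these problems if and only if a Hirsch-type bound holds for $\Delta$. We do not decide that bound.

We also prove that, with $n$ variables, the least number of iterations is NP-hard to approximate within a factor $n^{1-\gamma}$ for any fixed $\gamma\in(0,1)$. Finally, we give a randomized step-size rule without look-ahead. On the same class of problems, from almost every start and with its one parameter sufficiently small, it takes a subexponential expected number of iterations.

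## 1 Introduction

Dikin's affine scaling algorithm [6], rediscovered in [3, 21], leaves its user one decision per iteration: the fraction $\lambda^k\in(0,1)$ of the distance to the boundary to travel. Tsuchiya and Muramatsu [19] proved convergence on every solvable linear programming (LP) problem with an interior point for fixed fractions up to $2/3$. Tsuchiya and Monteiro [18] then found that this decision can change the nature of the method. By alternating $\lambda^k=1/2$ with $\lambda^k$ close to one, they obtained two-step superlinear convergence. Saigal [16] improved this to three-step quadratic convergence.

These rates are asymptotic, and they leave open how much step-sizes can do for a whole run. Megiddo and Shub [13] showed that a continuous affine scaling trajectory can pass near every vertex of a Klee–Minty cube, and the algorithm has long been believed not to be polynomial (see [15]). The polynomial variants in [14, 15] change the search direction. However, the behavior of continuous trajectories does not restrict a rule which takes almost full steps.

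In this paper we identify the combinatorial quantity that governs all step-size choices at once. We assume a bounded feasible region, primal nondegeneracy, and distinct objective values at the vertices. A *block pivot* moves from a vertex to another vertex so that all entering variables have negative reduced cost. Moves of this kind are familiar from policy iteration and from algorithms on abstract cubes [17].

Let $\Delta$ be the largest block-pivot distance from a vertex to the optimum. Let $K(x^0,\varepsilon)$ be the least number of affine scaling iterations which reduce the optimality gap to $\varepsilon$ from $x^0$. Our main result is

$$\Delta\ \le\ \sup_{x^0,\ \varepsilon>0}K(x^0,\varepsilon)\ \le\ \Delta+p, \tag{1}$$

where $p$ is the dimension of the feasible region and $x^0$ ranges over the interior points outside a specified null set. The lower bound holds already for $x^0$ and $\varepsilon$ of polynomial encoding length, so it bears on polynomiality in the usual sense. We know of no earlier result that bounds the length of all runs of this algorithm from below by a pivoting distance.

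The two sides of (1) together show that $K(x^0,\varepsilon)$ is NP-hard to approximate within a factor $n^{1-\gamma}$. Useful step-sizes can nevertheless be chosen without planning. We give a randomized rule which makes the algorithm carry out the Random-Facet simplex method [9, 12], provided that the start lies outside the null set and a parameter is small enough.

Two classical ideas enter the proofs. One is that the affine scaling direction extends to the faces of the feasible region [13, 21]. The other is that the reciprocals $1/x_j$ evolve in a simple way along continuous trajectories [1]; we use a discrete inequality of the same form. Shortest monotone edge paths are known to be NP-hard to find [4, 5], but those results do not apply directly to block pivots. In a similar spirit to (1), Disser and Mosis [7] recently embedded the simplex method into Wolfe's method by transforming the instance. Here the LP problem is left unchanged.

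Section 2 fixes the assumptions and terminology. Section 3 proves (1), Section 4 proves the hardness result, and Section 5 presents the randomized rule. Two technical lemmas are proved in Section 6, and Section 7 discusses what remains open.

We write $X=\mathrm{diag}(x)$, and $\chi[w]$ for the largest component of a vector $w$. Index sets used as subscripts select components or columns. The norm $\|\cdot\|$ is Euclidean. For integral data, $L\ge n$ denotes the encoding length of the problem.

## 2 Affine Scaling Algorithm and Block Pivots

We study the problem

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\quad x\ge0, \tag{2}$$

where $A\in\mathbb R^{m\times n}$ and $p=n-m\ge1$. Its feasible region is $\mathcal P^+$, and $\mathcal P^{++}$ is the set of strictly positive feasible points. The following assumptions are in force throughout.

**Assumption 1:** $A$ has rank $m$, $\mathcal P^+$ is bounded, and $\mathcal P^{++}\neq\emptyset$.

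**Assumption 2:** Every vertex has exactly $m$ positive components.

**Assumption 3:** Distinct vertices have distinct objective values.

Let $v^*$ be the optimal vertex and $c^*$ its value. As in [18], the dual estimate, the scaled direction and the affine scaling direction are

$$s(x)=c-A^T(AX^2A^T)^{-1}AX^2c,\qquad d(x)=Xs(x),\qquad dx(x)=X^2s(x).$$

By Assumption 2, the support of every feasible point contains a basis. Hence these rational functions are smooth on a neighborhood of $\mathcal P^+$. They satisfy

$$A\,dx(x)=0,\qquad c^Tdx(x)=\|d(x)\|^2. \tag{3}$$

If $d(x)=0$, then the objective is constant on the smallest face containing $x$, so $x$ is a vertex. At every other feasible point, boundedness gives $\chi[d(x)]>0$. An index attaining this maximum is called *blocking*.

Put $T_\alpha(x)=x-\alpha\,dx(x)$, that is,

$$T_\alpha(x)_j=x_j\bigl(1-\alpha x_js_j(x)\bigr). \tag{4}$$

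A *run* of the affine scaling algorithm from $x^0\in\mathcal P^{++}$ is a sequence

$$x^{k+1}=T_{\alpha_k}(x^k),\qquad \alpha_k=\frac{\lambda^k}{\chi[d(x^k)]},\qquad \lambda^k\in(0,1).$$

Equivalently, $\alpha_k$ is any positive number for which $x^{k+1}>0$. We denote by $K(x^0,\varepsilon)$ the least $k$ such that some run has $c^Tx^k-c^*\le\varepsilon$.

For a vertex $v$, let $B(v)$ and $N(v)$ be the sets of its positive and zero components. The components indexed by $N(v)$ are coordinates on $\{x: Ax=b\}$. The vector $s(v)$ is the vector of reduced costs, and by Assumption 3 the set $N(v)$ splits into

$$N_+(v)=\{j: s_j(v)>0\},\qquad N_-(v)=\{j: s_j(v)<0\}.$$

The improving edges at $v$ span the face

$$F(v)=\{x\in\mathcal P^+ : x_j=0 \text{ for all } j\in N_+(v)\}.$$

A *block pivot* is a move from $v$ to any other vertex of $F(v)$. Let $\Delta(v)$ be the least number of block pivots leading from $v$ to $v^*$, and let $\Delta=\max_v\Delta(v)$. Every simplex pivot is a block pivot, so these numbers are finite.

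## 3 The Least Number of Iterations

### 3.1 Preliminary Results

The *full step* from a feasible point $x$ which is not a vertex leads to

$$\pi(x)=x-\frac{dx(x)}{\chi[d(x)]}.$$

It preserves zero components and sets the blocking ones to zero. We call $x^0\in\mathcal P^{++}$ *regular* if each of $p$ successive full steps from $x^0$ creates exactly one new zero. The point reached is then a vertex, called the *terminal vertex* of $x^0$. Full steps serve only in the analysis; all runs stay in $\mathcal P^{++}$.

The next two lemmas are proved in Section 6.

**Lemma 3.1** *There is a polynomial $f$ of degree at most $n^{O(p)}$, not identically zero on $\mathcal P^+$, such that every $x^0\in\mathcal P^{++}$ with $f(x^0)\ne0$ is regular. In particular, almost every interior point is regular.*

**Lemma 3.2** *There are constants $C\ge4$ and $\rho\in[1/C,1]$ such that the sets*

$$V_w=\{x: Ax=b,\ 0\le x_j\le\rho \text{ for all } j\in N(w)\},$$

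*indexed by the vertices $w$, have the following properties.*

*(a) On $\mathcal P^+$ we have $\|x\|_1\le C$ and $\|s(x)\|_\infty\le C$.*

*(b) If $x\in V_w$, then $x_j\ge1/C$ for $j\in B(w)$, $s_j(x)\ge1/C$ for $j\in N_+(w)$, and $s_j(x)\le-1/C$ for $j\in N_-(w)$.*

*(c) If $u,w$ are vertices with $c^Tu>c^Tw$, and $x'\in V_u$, $x\in V_w$, then $c^Tx'>c^Tx$ and $u^Ts(x)\ge1/C$.*

*(d) If $x\in\mathcal P^{++}$ lies in no $V_w$, then $C\|d(x)\|^2\ge\max_{x'\in\mathcal P^+}c^Tx'-c^*$.*

*(e) If $x\in\mathcal P^+$ and $c^Tx-c^*\le1/C$, then $x\in V_{v^*}$.*

*For integral data one may take $C=2^{\kappa nL}$, where $\kappa$ is an absolute integer constant.*

We fix these constants and put

$$\varepsilon_0=C^{-10p-11}. \tag{5}$$

### 3.2 A Lower Bound for All Step-Size Choices

A run *visits* a vertex $w$ if one of its iterates lies in $V_w$. The objective decreases along a run. By Lemma 3.2(c), vertices are therefore visited in order of decreasing value, and all visits to one vertex precede all visits to the next.

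One might hope to steer a badly placed run gradually back into the middle of the feasible region, and so escape the restrictions of pivoting. The following theorem rules this out, however long the run is.

**Theorem 3.3** *Let $v$ be a vertex, and let $x^0\in\mathcal P^{++}$ satisfy $x^0_j\le\varepsilon_0$ for all $j\in N(v)$. Let $v=w_0,w_1,\dots,w_r$ be the vertices visited by a run from $x^0$. Then for each $t\ge1$ there is $i<t$ with $w_t\in F(w_i)$. Consequently,*

$$K(x^0,\varepsilon)\ge\Delta(v)\qquad\text{for all }\varepsilon\le1/C.$$

**Proof.** Put $z^k_j=1/x^k_j$. Since $1/(1-\xi)\ge1+\xi$ for $\xi<1$, relation (4) gives

$$z^{l}\ \ge\ z^{k}+\sum_{k\le h<l}\alpha_h\,s(x^h)\qquad(k\le l). \tag{6}$$

Call a step *external* if it starts outside all the sets $V_w$. By (3) and Lemma 3.2(d), the sum of $\alpha_k$ over all external steps is at most $C$.

Fix $t\ge1$, and suppose that $w_t\notin F(w_i)$ for all $i<t$. Let $k_i$ be the time of the first visit to $w_i$. Define

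$$\tau_i=\sum_{k:\,x^k\in V_{w_i}}\alpha_k\quad(i<t),\qquad R_i=C+\tau_i+\dots+\tau_{t-1}\quad(i\le t).$$

Thus $R_t=C$, and the sum of $\alpha_k$ over $k_i\le k<k_t$ is at most $R_i$. By Lemma 3.2(b),

$$z_j^{k_i}\le C\qquad\text{for } j\in B(w_i). \tag{7}$$

We show that $R_0$ is large and that $R_i$ cannot decrease enough to end at $C$.

*(i) The initial value.* Since $w_t\ne v$, there is $j\in N(v)\cap B(w_t)$. Relations (6) and (7) give $C\ge1/\varepsilon_0-CR_0$. Hence

$$1/\varepsilon_0\le C^2R_0. \tag{8}$$

*(ii) The decrease at one vertex.* Let $i<t$. Since $w_t\notin F(w_i)$, there is $j\in N_+(w_i)\cap B(w_t)$. Apply (6) from time $k_i$ to time $k_t$. The steps starting in $V_{w_i}$ contribute at least $\tau_i/C$ to component $j$, and the others contribute at least $-CR_{i+1}$. Thus $C\ge\tau_i/C-CR_{i+1}$, and

$$R_i=R_{i+1}+\tau_i\le(1+2C^2)R_{i+1}\le C^3R_{i+1}. \tag{9}$$

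*(iii) The decrease over many vertices.* Let

$$S_i=B(w_i)\cup B(w_{i+1})\cup\dots\cup B(w_t),$$

and suppose that $S_i=S_h$ with $i<h\le t$. Every $j\in B(w_i)$ then belongs to $B(w_g)$ for some $g$ with $h\le g\le t$. Applying (6) from $k_h$ to $k_g$, and then (7), we obtain $z_j^{k_h}\le C+CR_h\le2CR_h$. Therefore

$$w_i^Tz^{k_h}\le2C^2R_h.$$

For a bound in the other direction, apply (6) from $k_{i+1}$ to $k_h$ and multiply by $w_i\ge0$. We have $w_i^Ts(x^k)\ge-C^2$ at the external steps. At the remaining steps, $w_i^Ts(x^k)\ge1/C$ by Lemma 3.2(c). Hence

$$w_i^Tz^{k_h}\ge\frac{R_{i+1}-R_h}{C}-C^3.$$

As $R_h\ge C\ge4$, these two bounds yield $R_{i+1}\le(1+3C^3)R_h\le C^4R_h$. Together with (9),

$$R_i\le C^7R_h\qquad\text{whenever } i\le h \text{ and } S_i=S_h. \tag{10}$$

The sets $S_0\supseteq\dots\supseteq S_t$ have between $m$ and $n$ elements. So $\{0,\dots,t\}$ splits into at most $p+1$ intervals on which $S_i$ is constant. Using (10) within these intervals and (9) between them, we get

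$$R_0\le C^{7(p+1)+3p}R_t=C^{10p+8}.$$

With (8), this contradicts (5), and the first assertion follows.

By induction, $w_t$ can be reached from $v$ by at most $t$ block pivots. If $c^Tx^k-c^*\le1/C$, then by Lemma 3.2(e) the run $x^0,\dots,x^k$ visits $v^*=w_t$ for some $t\le k$. Hence $k\ge\Delta(v)$. ∎

### 3.3 Realizing Block Pivots

Fix $x^0$. We call a point $y\in\mathcal P^+$ *$k$-covered* if every point of $\mathcal P^{++}$ sufficiently close to $y$ is the $k$th iterate of some run from $x^0$. The first $p$ step-sizes give complete control near one vertex.

**Lemma 3.4** *If $x^0$ is regular, its terminal vertex $v$ is $p$-covered.*

**Proof.** Let $\alpha^*=(\alpha_0^*,\dots,\alpha_{p-1}^*)$ be the parameters of the $p$ full steps, and let $j_l$ be the index set to zero by the step with parameter $\alpha^*_l$. Then $N(v)=\{j_0,\dots,j_{p-1}\}$. For $\alpha$ near $\alpha^*$, define smooth maps by $x^{l+1}(\alpha)=T_{\alpha_l}(x^l(\alpha))$, starting from $x^0$. By (4),

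$$x^p_{j_l}(\alpha)=x^{l+1}_{j_l}(\alpha)\prod_{h=l+1}^{p-1}\bigl(1-\alpha_h\,d_{j_l}(x^h(\alpha))\bigr). \tag{11}$$

At $\alpha^*$ the leading factor vanishes and all other factors equal one. Hence $x^p_{j_l}$ and $x^{l+1}_{j_l}$ have the same gradient there. The latter function depends only on $\alpha_0,\dots,\alpha_l$, and its derivative in $\alpha_l$ is $-dx_{j_l}(x^l(\alpha^*))\ne0$.

The Jacobian of $\alpha\mapsto x^p_{N(v)}(\alpha)$ at $\alpha^*$ is therefore triangular and nonsingular. By the inverse function theorem, every $x'\in\mathcal P^{++}$ near $v$ equals $x^p(\alpha)$ for some $\alpha>0$ near $\alpha^*$.

It remains to check that the intermediate points are positive. The factors in the product in (11) are close to one, so $x^h_{j_l}(\alpha)$ has the sign of $x'_{j_l}$ for all $h>l$. Every other component of an intermediate point is positive at $\alpha^*$, hence also nearby. ∎

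This control passes through a block pivot at the cost of one iteration.

**Lemma 3.5** *If a vertex $v$ is $k$-covered, then every point of $F(v)$ is $(k+1)$-covered.*

**Proof.** Put $N=N(v)$, and identify a solution of $Ax=b$ with $x_N$. Choose $\delta\in(0,\rho]$ so that every $x$ with $x_N\in(0,\delta]^N$ is a $k$th iterate, and let $\alpha=C^2/\delta^2$. It suffices to reach each $x'\in\mathcal P^{++}$ with

$$x'_j<\frac1{4\alpha C}\qquad\text{for all } j\in N_+(v),$$

since these inequalities define a neighborhood of $F(v)$.

On the box $[0,\delta]^N$ define

$$\phi_j(x_N)=\frac{2x'_j}{1+\sqrt{1-4\alpha x'_js_j(x)}}\qquad(j\in N).$$

We use Lemma 3.2(a) and (b). For $j\in N_+(v)$, the radicand is positive and $0<\phi_j\le2x'_j\le\delta$. For $j\in N_-(v)$, the radicand exceeds $4\alpha x_j'/C$, so

$$0<\phi_j\le\sqrt{Cx'_j/\alpha}\le\delta.$$

By Brouwer's theorem, $\phi$ has a fixed point $x_N\in(0,\delta]^N$. By the quadratic formula, it satisfies $x_j-\alpha x_j^2s_j(x)=x'_j$ for all $j\in N$. Hence $T_\alpha(x)=x'$. The point $x$ is a $k$th iterate, and the step is admissible because $x'>0$. ∎

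### 3.4 The Main Theorem

**Theorem 3.6** *Let Assumptions 1–3 hold.*

*(I) If $x^0$ is regular with terminal vertex $v$, then $K(x^0,\varepsilon)\le p+\Delta(v)\le p+\Delta$ for every $\varepsilon>0$.*

*(II) There is a regular $x^0$ with $K(x^0,\varepsilon)\ge\Delta$ for all $\varepsilon\le1/C$. For integral data, $x^0$ and $C$ can be chosen rational, with encoding length polynomial in $L$.*

**Proof.** By Lemmas 3.4 and 3.5, the optimal vertex is $(p+\Delta(v))$-covered. This proves (I).

For (II), take a vertex $v$ with $\Delta(v)=\Delta$, and let $D$ be the degree of the polynomial $f$ in Lemma 3.1. Consider the grid of points with

$$x_j\in\Bigl\{\frac{l\,\varepsilon_0}{D+1}: l=1,\dots,D+1\Bigr\}\qquad(j\in N(v)).$$

These points lie in $\mathcal P^{++}$, and a nonzero polynomial of degree at most $D$ cannot vanish at all of them. So one of them is regular, and Theorem 3.3 applies to it. Its encoding length is polynomial because $\log(D+1)=O(p\log n)$ and $\log(1/\varepsilon_0)=O(pnL)$. ∎

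**Corollary 3.7** *For any class of integral problems satisfying Assumptions 1–3, the following statements are equivalent.*

*(i) For all regular rational $x^0$ and all $\varepsilon\in(0,1)$, the number $K(x^0,\varepsilon)$ is bounded by a polynomial in $L$, $\log(1/\varepsilon)$ and the encoding length of $x^0$.*

*(ii) For all regular $x^0$ and all $\varepsilon>0$, the number $K(x^0,\varepsilon)$ is bounded by a polynomial in $L$ alone.*

*(iii) $\Delta$ is bounded by a polynomial in $L$.*

**Proof.** Theorem 3.6(II) shows that (i) implies (iii), and Theorem 3.6(I) shows that (iii) implies (ii). Clearly (ii) implies (i). ∎

Thus a step-size rule that is polynomial from every starting point would prove a Hirsch-type theorem. Conversely, a superpolynomial lower bound for all step-sizes from regular points would refute the monotone polynomial Hirsch conjecture. See [11] for recent work on diameter bounds.

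Every bound on shortest monotone edge paths, such as Kalai's quasi-polynomial bound [10], also bounds $\Delta$. For a combinatorial cube we have $\Delta\le p$: an improving edge within the smallest face containing $v$ and $v^*$ makes one more cube coordinate agree with $v^*$. So on a Klee–Minty cube, where a continuous trajectory can approach all $2^p$ vertices, $2p$ iterations suffice from almost every start.

## 4 Hardness of Step-Size Selection

We first exhibit explicit starting points to which both bounds apply.

**Lemma 4.1** *Suppose that the vertex $v$ has exactly one improving edge, with other endpoint $v'$. Write $N(v)=\{j_1,\dots,j_p\}$ with $N_-(v)=\{j_p\}$, and define $x^0$ by $Ax^0=b$ and $x^0_{j_l}=\varepsilon_0^{\,l}$. Then*

$$\Delta(v)\le K(x^0,\varepsilon)\le p+\Delta(v')\qquad(0<\varepsilon\le1/C).$$

**Proof.** The lower bound is Theorem 3.3. For the upper bound we show that $x^0$ is regular with terminal vertex $v'$.

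We claim that, before the $l$th full step,

$$x_{j_h}=0\quad(h<l),\qquad \tfrac12\varepsilon_0^h\le x_{j_h}\le2\varepsilon_0^h\quad(h\ge l).$$

Assume this up to some $l<p$. By Lemma 3.2, the parameter $\alpha=1/d_{j_l}(x)$ is positive and at most $2C\varepsilon_0^{-l}$. The corresponding step sets $x_{j_l}$ to zero and multiplies each later coordinate by a factor within $4C^2\varepsilon_0$ of one. Since $4pC^2\varepsilon_0\le1/2$, the accumulated factors stay in $[1/2,2]$. The new point lies in $V_v$, so its components in $B(v)$ are positive. This step is therefore the full step, and it creates exactly one zero.

After $p-1$ full steps the point lies in the relative interior of the improving edge. The last full step ends at $v'$. ∎

**Theorem 4.2** *Fix $\gamma\in(0,1)$. Given an integral problem (2) satisfying Assumptions 1–3, a regular rational $x^0$ and a rational $\varepsilon>0$, it is NP-hard to distinguish between*

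$$K(x^0,\varepsilon)\le n^{\gamma}\qquad\text{and}\qquad K(x^0,\varepsilon)\ge n/3.$$

*Hence, for every fixed $\gamma\in(0,1)$, it is NP-hard to approximate $K(x^0,\varepsilon)$ within a factor $n^{1-\gamma}$.*

**Proof.** We reduce from Subset Sum. Given positive integers $a_1,\dots,a_q,\beta$, the question is whether $a^T\sigma=\beta$ for some $\sigma\in\{0,1\}^q$. The construction is a deformed product in the sense of [2]. It contains a long polygon which can be crossed in one block pivot only after a solution has been selected.

*(i) The polytope.* Let

$$J=(q+5)^{\lceil1/\gamma\rceil+1},\qquad H=4J^2\Bigl(\beta+\sum_ia_i\Bigr)+1.$$

Let $\Theta\subset\mathbb R^2$ be the polygon with vertices $(h,h^2)$ for $h=-J,\dots,J$. We minimize $\zeta$ subject to

$$\theta\in\Theta,\qquad 0\le\xi_i\le H-4Ja_i\theta_1\quad(i=1,\dots,q),$$

$$\Bigl(\tfrac12-4J\beta\Bigr)\theta_1-\theta_2-\sum_i\xi_i\ \le\ \zeta\ \le\ H+\tfrac12\theta_1+\theta_2+\sum_i\xi_i.$$

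By the choice of $H$, each upper bound is strictly above the corresponding lower bound whenever the preceding constraints hold. The feasible region is therefore a simple polytope, combinatorially the product of $\Theta$ and a $(q+1)$-cube. It has dimension $p=q+3$ and $n=2J+2q+3\le3J$ facets.

A vertex is specified by $h$, by the vector $\sigma$ which records the $\xi_i$ at their upper bounds, and by whether $\zeta$ is at its upper or lower bound. Up to a term independent of $h$, its objective value is

$$\bigl(\tfrac12-4Ja^T\sigma\bigr)h+h^2\qquad\text{(upper)}, \tag{12}$$

$$\bigl(\tfrac12+4J(a^T\sigma-\beta)\bigr)h-h^2\qquad\text{(lower)}. \tag{13}$$

Raising $\xi_i$ to its upper bound worsens the objective at an upper vertex and improves it at a lower vertex. Moving $\zeta$ to its lower bound always improves it. The coefficients of $h$ in (12) and (13) are not integers, so no edge has constant objective value.

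Using the slacks as variables gives the form (2). A standard perturbation $c_j\mapsto c_j+\delta^j$, with $\log(1/\delta)$ polynomial in the input length, makes the vertex values distinct and preserves the orientation of every edge. After clearing denominators, we have an integral problem satisfying Assumptions 1–3. The optimal vertex is a lower vertex with $\sigma=(1,\dots,1)$. It has $|h|=J$, because (13) is strictly concave in $h$.

*(ii) The starting point.* Let $v$ be the upper vertex with $h=0$ and $\sigma=0$. By (12), its only improving edge leads to the lower vertex $v'$ with $h=0$ and $\sigma=0$. Take $x^0$ from Lemma 4.1 and $\varepsilon=1/C$. Both can be computed in polynomial time.

*(iii) Solvable instances.* Suppose that $a^T\sigma=\beta$. All $\xi$-edges at $v'$ are improving, so one block pivot leads to the lower vertex $w$ with this $\sigma$ and $h=0$. There (13) equals $h/2-h^2$, so both polygon edges are improving. So are the edges which raise the remaining $\xi_i$. Hence $v^*\in F(w)$ and $\Delta(v')\le2$. Lemma 4.1 gives

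$$K(x^0,\varepsilon)\le q+5\le n^\gamma.$$

*(iv) Unsolvable instances.* Now the coefficient of $h$ in (13) has absolute value at least $4J-1/2$ for every $\sigma$. So (13) is strictly monotone on $[-J,J]$, while (12) is convex. At any vertex $w$ with $|h|<J$, at most one of the two polygon edges is therefore improving. The face $F(w)$ then projects into a side of $\Theta$ incident to $(h,h^2)$, and a block pivot changes $h$ by at most one. Lemma 4.1 gives

$$K(x^0,\varepsilon)\ge\Delta(v)\ge J\ge n/3.$$

This proves the first assertion. The second follows by applying the first with $\gamma/2$ in place of $\gamma$. ∎

## 5 A Subexponential Affine Scaling Algorithm

The step-sizes in Section 3.3 are determined backwards from the end of the run. We now describe a rule which uses only the current iterate, its dual estimate, a list of indices and random choices.

The rule has a parameter $\eta\in(0,1)$. Each listed index $j$ carries a positive even integer $r_j$, its *depth*, and $x_j$ is kept close to $\eta^{r_j}$. By (4), deep variables hardly move while shallower ones are treated. The order of the depths can therefore serve as the recursion stack of a pivot rule. Put $\Gamma_l=2(n+2)^l$.

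**Push($r$).** Let $i$ be a blocking index. Take one iteration with $\lambda=1-\eta^r/x_i$, and list $i$ with depth $r$.

**Replace($r$).** Remove the index $i$ of least depth from the list, and set $\bar\alpha=\eta^{-r_i-1}$. While $\bar\alpha\chi[d(x)]\le1/2$, take an iteration with $\lambda=\bar\alpha\chi[d(x)]$. Then call Push($r$).

**Solve($l,t$).** If $l=0$, return. Otherwise repeat the following, with $t$ local to this call.

1. Call Solve($l-1,t$).
2. Let $i$ be the listed index of depth $t+\Gamma_l$. If $s_i(x)>0$, return.
3. Set $t:=t+\Gamma_l$. Draw a uniformly random permutation $\omega$ of $1,\dots,l$, and call Replace($t+\Gamma_{\omega(h)}$) for $h=1,\dots,l$.

**Algorithm RFA**

(Step 0) Take $x^0\in\mathcal P^{++}$ and an empty list.

(Step 1) Draw a uniformly random permutation $\omega$ of $1,\dots,p$, and call Push($\Gamma_{\omega(h)}$) for $h=1,\dots,p$.

(Step 2) Call Solve($p,0$).

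In the analysis we fix the random choices and let $\eta\to0$. We say that the state is *settled at* a vertex $v$ if the list consists of $N(v)$, the depths are distinct, and $x_j/\eta^{r_j}\to1$ for every listed $j$. In that case $x\to v$ and $s(x)\to s(v)$.

**Lemma 5.1** *Suppose that the state is settled at $v$, and that $i$ has the least depth. Let $r>r_i$ be an even number which is not a current depth. For sufficiently small $\eta$, Replace($r$) takes at most $1+\log_2(r_i+1)$ iterations, all with $\lambda\in(0,1)$. If $s_i(v)>0$, the new state is settled at $v$. If $s_i(v)<0$, it is settled at the vertex $v'$ obtained by the simplex pivot in which $i$ enters.*

**Proof.** Every step of Replace has $\alpha\le2\bar\alpha$, and so does the full step from the point where Push is called. The other listed indices have depth at least $r_i+2$. By (4), each such step multiplies their components by $1+O(\eta)$.

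Suppose that $s_i(v)>0$. Then $\bar\alpha d_i(x)\to\infty$, so the loop is skipped. The step with $\alpha=1/d_i(x)$ sets $x_i$ to zero, keeps the other listed components positive, and ends in $V_v$. Thus $i$ is the only blocking index. Push sets $x_i=\eta^r$, and its step-size is admissible because $r>r_i$.

Suppose that $s_i(v)<0$, and consider at most $\lfloor\log_2(r_i+1)\rfloor+1$ passes through the loop. Each pass retains at least half of every component. Hence the components in $B(v)$ stay bounded away from zero, and all limit points of these iterates lie in a compact part of the half-open edge $[v,v')$.

On this half-open edge $s_i$ is negative. At $v$ this is the hypothesis, and elsewhere it holds because $-dx(x)$ is a descent direction along the edge. So $s_i(x)\le-\mu$ at the iterates considered, for some $\mu>0$ independent of $\eta$.

By (4), one pass replaces $u=\bar\alpha x_i$ by at least $\mu u^2$. Initially $u=(1+o(1))/\eta$. After $k$ passes, $x_i$ is therefore at least a positive constant times $\eta^{r_i+1-2^k}$. Since $\mathcal P^+$ is bounded, we must have $2^k\le r_i+1$ for small $\eta$. This bounds the length of the loop.

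Now consider the full step from the point where the loop ends. It increases $x_i$ and leaves the other listed components positive and of size $o(1)$. It must therefore annihilate a component in $B(v)$. The only point of $[v,v']$ with such a zero component is $v'$. So the endpoint tends to $v'$, and the only blocking index is the leaving index of the simplex pivot. That component is bounded away from zero before the step. Hence Push uses an admissible $\lambda\to1$ and leaves the state settled at $v'$. ∎

The primal Random-Facet method optimizes over a face from a vertex $v$ as follows. It chooses uniformly one of the facets of that face which contain $v$, and optimizes over it recursively. If the edge leaving this facet at the resulting vertex is improving, it pivots and starts again with fresh random choices. Otherwise it stops. On a problem satisfying Assumptions 1–3, its expected number of pivots is at most $\exp(O(\sqrt{m\log n}))$ [9, 12]; see [8] for this primal form of the bound.

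**Theorem 5.2** *Let Assumptions 1–3 hold, let $x^0$ be regular, and let $\varepsilon>0$. There is $\eta_0>0$, depending on the problem, $x^0$ and $\varepsilon$, with the following property. For every $\eta<\eta_0$ and every outcome of the random choices, Algorithm RFA uses only step-sizes in $(0,1)$ and stops with $c^Tx-c^*\le\varepsilon$. Its expected number of iterations is at most*

$$O(p\log n)\cdot\exp\bigl(O(\sqrt{m\log n})\bigr),$$

*with absolute constants.*

**Proof.** Since $x^0$ is regular, each of its $p$ full steps has a unique blocking index. By continuity and induction, the $h$th iterate of Step 1 tends to $\pi^h(x^0)$ and is produced with the same blocking index. The parameters $\alpha$ remain bounded, so components already listed change by factors $1+o(1)$. After Step 1 the state is settled at the terminal vertex, with the depths in uniformly random order.

Consider a call Solve($l,t_0$) from a settled state. Suppose that the $l$ shallowest indices have depths $t_0+\Gamma_1,\dots,t_0+\Gamma_l$ in uniformly random order, and that all other depths are at least $t_0+\Gamma_{l+1}$. Let $G$ be the $l$-dimensional face on which these other components vanish. We claim that the call carries out Random-Facet on $G$, leaves the other list entries in place, and assigns only depths below $t_0+\Gamma_{l+1}$.

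We use induction on $l$, the case $l=0$ being trivial. At the beginning of a round, the index $i$ of depth $t+\Gamma_l$ is uniform among the $l$ shallowest. Given $i$, the others are in uniformly random order. By induction, instruction 1 carries out Random-Facet on $G\cap\{x_i=0\}$ and leaves the $l-1$ shallowest indices with positive reduced costs. For small $\eta$, instruction 2 reads the sign of the remaining reduced cost correctly.

If that sign is negative, instruction 3 is executed. Its new depths exceed the $l$ old ones, so it removes exactly those $l$ entries, with $i$ last. By Lemma 5.1, the first $l-1$ replacements keep the vertex and the last one performs the pivot. The new vertex does not depend on the permutation just drawn. The next round therefore begins with a fresh uniformly random order.

After this pivot, the objective value is below its minimum on $G\cap\{x_i=0\}$. So $i$ cannot be selected again in this call, and instruction 3 is executed at most $n$ times. Every assigned depth is thus at most

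$$t_0+(n+1)\Gamma_l<t_0+\Gamma_{l+1},$$

so the deeper entries are never removed. This proves the claim.

The algorithm therefore ends in a state settled at $v^*$, and the gap tends to zero with $\eta$. There are finitely many outcomes of the random choices, so one threshold $\eta_0$ serves for all of them. Step 1 takes $p$ iterations, and each pivot costs at most $p+\log_2\Gamma_{p+1}=O(p\log n)$ iterations. The bound for Random-Facet completes the proof. ∎

All depths have $O(p\log n)$ bits. With repeated squaring, each step-size is obtained from $x$ and $s(x)$ in polynomially many arithmetic operations.

## 6 Technical Lemmas

For a basis $B$ of $A$, put $s^B=c-A^TA_B^{-T}c_B$. We use Dikin's determinantal formula for the dual estimate, a consequence of Cramer's rule and the Cauchy–Binet formula (see [20]):

$$s(x)=\frac{\sum_B\det(A_BX_B)^2\,s^B}{\sum_B\det(A_BX_B)^2}. \tag{14}$$

The denominator is positive on $\mathcal P^+$. We denote the numerator by $\hat s(x)$. Its entries are polynomials of degree at most $2m$.

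**Proof of Lemma 3.1.** Call a point in the relative interior of a $q$-dimensional face regular if each of the next $q$ full steps creates exactly one zero. For each face $G$ we construct a polynomial $f_G$, not identically zero on $G$, whose nonvanishing at a relative interior point implies regularity. For a vertex, take $f_G=1$.

Let $\dim G=q\ge1$. Let $I$ be the set of indices $i$ for which $G_i=G\cap\{x_i=0\}$ is neither empty nor all of $G$. By Assumption 2, each such $G_i$ is a facet of $G$. Let $h_i$ be the product of $f_{G_i}$ and all variables not identically zero on $G_i$, and define

$$\pi_i(x)=x-\frac{X^2\hat s(x)}{x_i\hat s_i(x)}.$$

This rational map sends the affine hull of $G$ into that of $G_i$. It agrees with $\pi$ wherever $i$ is blocking.

Choose a vertex $v$ of $G_i$. As coordinates on $G$, use the $q$ variables in $N(v)$ which are not identically zero on $G$; one of them is $x_i$. Let $\bar x$ have $\bar x_i>0$ small and the other coordinates zero. Then $\hat s_i(\bar x)\neq0$, because $s_i(v)\ne0$. For the other coordinates $j$ we have

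$$\pi_i(x)_j=x_j+O(x_j^2)\qquad\text{near }\bar x.$$

So $\pi_i$ has rank $q-1$ at $\bar x$, and its image contains an open subset of the affine hull of $G_i$. It follows that $h_i\circ\pi_i$ is not identically zero on $G$. Neither is the polynomial

$$f_G(x)=\prod_{i\in I}\bigl(x_i\hat s_i(x)\bigr)^{\deg h_i}\,h_i(\pi_i(x)).$$

Suppose that $x$ is in the relative interior of $G$, that $f_G(x)\ne0$, and that $i$ is blocking. Then $i\in I$ and $h_i(\pi(x))\ne0$. Hence $\pi(x)$ is a regular point in the relative interior of $G_i$, and $x$ is regular.

The largest degree $D_q$ arising in dimension $q$ satisfies $D_q\le n(2m+2)(D_{q-1}+n)$. Thus $D_p\le n^{O(p)}$, and we take $f=f_{\mathcal P^+}$. ∎

**Proof of Lemma 3.2.** Consider the determinants $\det A_B$ and the entries of $A_B^{-1}A$, $A_B^{-1}b$ and $s^B$ for all bases $B$, together with the differences between vertex values. Choose $M\ge2n$, at least the number of bases, so that every nonzero number in this collection has absolute value in $[1/M,M]$. For integral data, Cramer's rule allows $M=2^{O(L)}$. Put

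$$\rho=M^{-3m-6},\qquad C=M^7/\rho^2.$$

Any larger value of $C$ will serve as well.

Formula (14) gives $\|s(x)\|_\infty\le M$ on $\mathcal P^+$. Every feasible point is a convex combination of vertices, so $\|x\|_\infty\le M$ and $\|x\|_1\le nM$. This proves (a).

Let $x\in V_w$. Both $\|x-w\|_\infty$ and $|c^Tx-c^Tw|$ are at most $nM\rho\le1/(4M)$. Hence $x_j\ge1/(2M)$ for $j\in B(w)$, and the first assertion of (c) holds.

In (14), the weight of $B(w)$ is at least $M^{-2}(2M)^{-2m}$. Every other basis meets $N(w)$ and has weight at most $M^{2m+2}\rho^2$. Therefore

$$\|s(x)-s(w)\|_\infty\le M^{6m+7}\rho^2=M^{-5}.$$

This proves (b). It also completes (c), since $u^Ts(w)=c^Tu-c^Tw\ge1/M$ and $\|u\|_1\le nM$.

For (d), Carathéodory's theorem provides a vertex $w$ with $x\ge w/n$. Thus $x_j\ge\rho$ for $j\in B(w)$. Since $x\notin V_w$, some $i\in N(w)$ has $x_i>\rho$. Let $g$ be the edge direction at $w$ with $g_i=1$. It is supported on $B(w)\cup\{i\}$ and satisfies $Ag=0$ and $\|g\|\le M^2$. Consequently,

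$$\frac1M\le|s_i(w)|=|c^Tg|=|d(x)^TX^{-1}g|\le\frac{M^2}{\rho}\,\|d(x)\|.$$

So $C\|d(x)\|^2\ge M$, which is at least the range of the objective on $\mathcal P^+$.

Finally, $c^Tx-c^*=s(v^*)^Tx\ge x_j/M$ for every feasible $x$ and every $j\in N(v^*)$. Since $M/C\le\rho$, this proves (e). ∎

## 7 Concluding Remarks

Tsuchiya and Monteiro used almost full steps to accelerate the end of a run. On bounded nondegenerate problems, such steps give the algorithm the power of a block-pivot simplex method from almost every start. From a start close enough to a vertex, no choice of step-sizes gives it more.

We have not determined whether $\Delta$ is polynomially bounded. By Corollary 3.7, this is exactly what is needed to decide whether polynomially short runs exist from all regular starting points. The question may be easier than the monotone polynomial Hirsch conjecture, since one block pivot can cross a face of large dimension.

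The upper bounds count iterations in exact arithmetic. The step-sizes can be extremely close to one, and we give no polynomial bound on their encoding length and no explicit value for $\eta_0$ in Theorem 5.2. It remains to be seen whether a subexponential rule can work with moderate precision. It would also be useful to find the quantity that replaces $\Delta$ for degenerate problems and for starting points which are not regular.
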